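\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{exe}{Example}
\newtheorem{theo}{Theorem}
\newtheorem{req}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\CD}{{}^{C}\!D^{\beta}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Finite Time Stability of Fractional-Order Systems with a Delay Vanishing at the Initial Time: A Change of Order at High Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the Finite Time Stability (FTS) of Caputo systems of order $0<\beta<1$ whose delay $g(t)$ behaves like $ct^m$, $m>1$, at the initial time and is positive afterwards. At high delayed gain, the order $\beta$ is replaced by $\alpha=m\beta/(m-1)$ in two ways. First, the best robust FTS bound over all systems with given norm bounds grows like $\exp((L+o(1))a_1^{1/\alpha})$ in the delayed gain $a_1$. The constant $L$ is explicit and independent of the horizon, and an explicit criterion attains it. Second, if $g$ is analytic at $0$ and all eigenvalues $\mu$ of $A$ are nonzero with $|\arg\mu|>\alpha\pi/2$, then the solutions of $\CD x(t)=A_0x(t)+kAx(t-g(t))$ satisfy $\|x(t)\|\le C\|x(0)\|/(1+kt^\beta)$ for all $k\ge0$, on a horizon independent of $k$. The angle is sharp, as the case $A_0=0$ shows. This second result does not extend to $C^\infty$ delays or to disturbed systems. Two examples are given.
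\end{abstract}

\section{Introduction}\noindent
In a Fractional-Order System (FOS) $\CD x=kAx$ with gain $k$, the order $\beta$ decides two things. It fixes the fastest growth on a horizon $[0,T]$, which is exponential in $Tk^{1/\beta}$. It also fixes the stable eigenvalues, through Matignon's condition $|\arg\mu|>\beta\pi/2$ \cite{Mat}. The first fact underlies the Finite Time Stability (FTS) theory of Fractional-Order Time Delayed Systems (FOTDSs).

FTS criteria for FOTDSs come from Gronwall inequalities \cite{DL,Laz,Nai,PT}, from Lyapunov functions \cite{TPN} and from fixed point theory. In the last group, Ben Makhlouf \cite{BM} used a Mittag-Leffler weight to treat any continuous delay $g(t)\ge0$. As far as we know, none of these criteria uses the way in which a delay vanishes. A criterion that uses only the norms of the coefficients and a bound $0\le g\le g_{\max}$ must cover $g\equiv0$, so it cannot improve the exponent $Tk^{1/\beta}$. Both examples of \cite{BM}, however, have the delay $0.4\cos^2t\sin^2t$. On the horizons considered there, it vanishes only at the initial time, where it has a double zero. This suggests a question: \emph{at high gain, does such a system behave like a delayed one or like an undelayed one?}

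We show that it behaves like neither. If $g(t)\sim ct^m$ with $m>1$ and $g>0$ afterwards, the relevant order is
$$\alpha=\frac{m\beta}{m-1},$$
so the delay of \cite{BM} doubles the order. Theorem \ref{crit} is a robust FTS criterion that uses the profile of the delay. Theorem \ref{growth} shows that its exponent grows like the power $1/\alpha$ of the gain, with the best possible constant. Our main result, Theorem \ref{sector}, is a Matignon theorem with the sharp angle $\alpha\pi/2$, for undisturbed linear systems and delays analytic at $0$. For instance, the solution of $\CD x(t)=-kx(t-t^2)$, $x(0)=1$, is bounded on a fixed interval uniformly in $k\ge0$. This happens although, at each $t>0$, the equation with the delay frozen at its current value is unstable for all large $k$ \cite{CHK}.

The closest phenomenon known to us is the delayed loss of stability in analytic slow-fast systems \cite{Nei} (see \cite{ADVW} for delay equations), and the use of complex time comes from that theory. Mallet-Paret and Nussbaum \cite{MN} studied the analyticity of solutions at contractive and expansive fixed points of $t-g(t)$, and used a conjugacy to make a delay constant. Here the fixed point is neutral, and the conjugacy is the classical Fatou coordinate. For $\beta=1$, the underlying integral operators are the Volterra-composition operators of \cite{MRS}.

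\section{Basic results}\noindent
Throughout, $0<\beta<1$, the initial time is $0$, vector norms are Euclidean, and $\arg$ takes values in $(-\pi,\pi]$.

\begin{defi}\cite{Pod}
The fractional integral and the Caputo Fractional Derivative (CFD) are
$$I^\beta x(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}x(s)\,ds,\qquad \CD x=\frac{d}{dt}I^{1-\beta}\big(x-x(0)\big).$$
\end{defi}
For absolutely continuous $x$ one has $\CD x=I^{1-\beta}x'$. If $x\in C^1$ is extended by $x(0)$ to negative times, an integration by parts gives
\begin{equation}\label{march}
\CD x(t)=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{x(t)-x(t-s)}{s^{1+\beta}}\,ds.
\end{equation}

\begin{defi}\cite{Pod}
The Mittag-Leffler function is $E_\beta(z)=\sum_{l\ge0}z^l/\Gamma(l\beta+1)$.
\end{defi}

\begin{req}\label{psi}
The function $\psi(s)=E_\beta(s^\beta)$ satisfies $I^\beta\psi=\psi-1$. Inversion of its Laplace transform gives the classical formula
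$$\psi(s)=\frac{e^s}{\beta}-\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{e^{-sv}v^{\beta-1}\,dv}{v^{2\beta}-2v^\beta\cos\pi\beta+1}.$$
Hence $e^{-s}\psi(s)$ increases from $1$ to $1/\beta$ on $[0,\infty)$.
\end{req}

\begin{theo}\label{fatou}(Leau--Fatou; see \cite[\S II.5]{CG})
Let $\varphi(t)=t-ct^{p+1}+O(t^{p+2})$ be real analytic at $0$, with $c>0$ and $p\ge1$. Put $\tau_0(y)=(pcy)^{-1/p}$. For some $R>0$ there is a holomorphic function $\tau$ on $\{|y|>R,\ |\arg y|<2\pi/3\}$, real for real $y$, such that $\tau(y)/\tau_0(y)\to1$ uniformly as $|y|\to\infty$ and
$$\varphi(\tau(y))=\tau(y+1)\qquad(\re y>R).$$
\end{theo}
We recall the construction, since a sector wider than a half-plane is needed. The map $F=\tau_0^{-1}\circ\varphi\circ\tau_0$ satisfies $F(w)=w+1+O(|w|^{-1/p})$ and $F'(w)=1+O(|w|^{-1-1/p})$. For large $R'$ it preserves $\{|\arg(w-R')|<3\pi/4\}$, and there $|F^l(w)|$ is at least a constant multiple of $|w|+l$. So $(F^l)'$ converges to a function of the form $1+O(|w|^{-1/p})$. A primitive $\Psi$ of this function, real on the real axis, satisfies $\Psi\circ F=\Psi+1$ and $\Psi(w)\sim w$. One takes $\tau=\tau_0\circ\Psi^{-1}$.

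\begin{theo}\label{PL}(Phragm\'en--Lindel\"of; see \cite[Lecture 8]{Lev})
Let $\Phi$ be entire, of order $1/\alpha$ and of finite positive type. Its indicator
$$\mathcal H(\theta)=\limsup_{r\to\infty}r^{-1/\alpha}\log|\Phi(re^{i\theta})|$$
is continuous, and $\log|\Phi(re^{i\theta})|\le(\mathcal H(\theta)+o(1))r^{1/\alpha}$ uniformly in $\theta$. If $\mathcal H(\theta)\le K\cos(\theta/\alpha)$, with $K\in\mathbb R$, at both ends of an interval of length less than $\alpha\pi$, then the same holds on the whole interval.
\end{theo}

Given $a_0\ge0$, $a_1>0$ and $r\ge0$, let $\lambda(r)$ be the unique positive root of
\begin{equation}\label{root}
\lambda^\beta=a_0+a_1e^{-\lambda r}.
\end{equation}
For $m>1$ and $c>0$ put
\begin{equation}\label{L}
\alpha=\frac{m\beta}{m-1},\qquad L(c)=\Big(\frac\beta c\Big)^{1/m}\Big(\frac m{m-1}\Big)^{1+1/m}\Gamma\Big(1+\frac1m\Big).
\end{equation}
For $m=2$ this gives $\alpha=2\beta$ and $L(c)=\sqrt{2\pi\beta/c}$.

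\begin{lemma}\label{lam}
The function $\lambda(r)$ decreases, $r\lambda(r)$ increases, and $0\le(1/\lambda)'\le1/\beta$. For fixed $a_0\ge0$ and $\delta>0$, as $a_1\to\infty$,
$$\lambda(\delta)=O(\log a_1),\qquad \int_0^\delta\lambda(cs^m)\,ds\sim L(c)\,a_1^{1/\alpha}.$$
\end{lemma}
\begin{proof}
Put $v=a_1e^{-\lambda r}\le\lambda^\beta$. Differentiating (\ref{root}) gives $(1/\lambda)'=v/(\beta\lambda^\beta+v\lambda r)\in(0,1/\beta]$. Thus $\lambda$ and $v=\lambda^\beta-a_0$ decrease, and so $r\lambda$ increases. If $\delta\lambda(\delta)>\log a_1$, then $\lambda(\delta)^\beta\le a_0+1$. This gives the logarithmic bound.

Write $\lambda_0(r;a_1)$ for the root with $a_0=0$. Then $\lambda_0(r;a_1)=a_1^{1/\beta}\lambda_0(a_1^{1/\beta}r;1)$. Therefore
$$a_1^{-1/\alpha}\int_0^\delta\lambda_0(cs^m;a_1)\,ds\to\int_0^\infty\lambda_0(cs^m;1)\,ds=\int_0^1\Big(\frac{\beta\log(1/u)}{cu}\Big)^{1/m}du=L(c),$$
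where the second integral was computed from its level sets. For $0<\epsilon<1$, separating the cases $a_0\ge\epsilon\lambda^\beta$ and $a_0<\epsilon\lambda^\beta$ gives
$$\lambda_0(r;a_1)\le\lambda(r)\le(a_0/\epsilon)^{1/\beta}+\lambda_0\big(r;a_1/(1-\epsilon)\big).$$
Letting $a_1\to\infty$ and then $\epsilon\to0$ finishes the proof.
\end{proof}

We consider the FOS of \cite{BM}:
\begin{equation}\label{sys}
\CD x(t)=A_0x(t)+A_1x(\varphi(t))+A_2d(t)+f\big(t,x(t),x(\varphi(t)),d(t)\big),\quad t\in[0,T].
\end{equation}
Here $\varphi(t)=t-g(t)$, $0\le g\le g_{\max}$, and $x=\nu$ on $[-g_{\max},0]$. The functions $g,\nu,d,f$ are continuous, $f(t,0,0,0)=0$, and for some continuous $\kappa$,
$$\|f(t,u_1,u_2,u_3)-f(t,w_1,w_2,w_3)\|\le\kappa(t)\sum_{i=1}^3\|u_i-w_i\|.$$
Let $\mathcal Vx$ equal $\nu$ on $[-g_{\max},0]$, and equal $\nu(0)$ plus $I^\beta$ of the right side of (\ref{sys}) on $[0,T]$. By the proof of \cite[Theorem 3]{BM}, $\mathcal V$ is a contraction for a norm equivalent to the supremum norm. So its iterates, from any continuous function, converge uniformly to the unique solution.

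\begin{defi}\cite{BM,PT}
The FOS (\ref{sys}) is robustly FTS w.r.t. $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if $\|x(t)\|\le\varepsilon_2$ on $[0,T]$ whenever $\|\nu\|:=\sup_s\|\nu(s)\|\le\varepsilon_1$ and $\sup_t\|d(t)\|\le\rho$.
\end{defi}

We also consider the linear family, with real or complex matrices,
\begin{equation}\label{high}
\CD x(t)=A_0x(t)+kAx(\varphi(t)),\qquad k\ge0.
\end{equation}
\begin{defi}
The FOS (\ref{high}) is FTS uniformly in the gain if there are $T_0\in(0,T]$ and $C$ such that $\|x(t)\|\le C\|\nu\|$ for all $t\in[0,T_0]$, all $\nu$ and all $k\ge0$.
\end{defi}
When $g\equiv0$ and $A_0=0$, the solution is $E_\beta(kt^\beta A)\nu(0)$. The property is then the Lyapunov stability of $\CD x=Ax$, which is the subject of Matignon's theorem.

Two assumptions on the delay will be used.
\begin{description}
\item[G1] $g>0$ on $(0,T]$, and $g(t)\sim ct^m$ as $t\to0^+$, with $c>0$ and $m>1$.
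\item[G2] G1 holds, and near $0$ the function $g$ is the sum of a convergent power series.
\end{description}
In both cases $\alpha$ and $L=L(c)$ are given by (\ref{L}). Under G2, $m\ge2$ is an integer and $\alpha<2$.

\section{Stability analysis}
Put $a_i=\|A_i\|+\max_{[0,T]}\kappa$ for $i=0,1,2$, and assume $a_1>0$. With $\lambda$ from (\ref{root}), define
$$r_0=\frac{a_2\rho}{a_0+a_1},\qquad g_-(t)=\min\Big\{t,\min_{t\le s\le T}g(s)\Big\},\qquad\Lambda(t)=\int_0^t\lambda(g_-(s))\,ds.$$

\begin{theo}\label{crit}
For any continuous delay $g\ge0$, the FOS (\ref{sys}) is robustly FTS w.r.t. $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if
\begin{equation}\label{cond}
(\varepsilon_1+r_0)E_\beta\big(\Lambda(T)^\beta\big)-r_0\le\varepsilon_2.
\end{equation}
\end{theo}
\begin{proof}
Let $\ell=\lambda\circ g_-$, which is nonincreasing. Put $h=\psi\circ\Lambda$ on $[0,T]$ and $h=1$ on $[-g_{\max},0]$. Since $\Lambda(t)-\Lambda(t-g_-(t))\ge\ell(t)g_-(t)$, Remark \ref{psi} gives
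$$h(\varphi(t))\le h(t-g_-(t))\le e^{-\ell(t)g_-(t)}h(t).$$
Hence $a_0h+a_1h\circ\varphi\le\ell^\beta h$, by (\ref{root}). Since $\Lambda(t)-\Lambda(s)\le\ell(s)(t-s)$ for $s\le t$, we also have
$$I^\beta(\ell^\beta h)(t)\le\frac1{\Gamma(\beta)}\int_0^t\big(\Lambda(t)-\Lambda(s)\big)^{\beta-1}\psi(\Lambda(s))\,\ell(s)\,ds=h(t)-1.$$
The norm of the right side of (\ref{sys}) is at most $a_0(\|x\|+r_0)+a_1(\|x\circ\varphi\|+r_0)$. Therefore $\mathcal V$ preserves the nonempty closed set of continuous functions satisfying
\begin{equation}\label{inv}
\|x(t)\|+r_0\le(\varepsilon_1+r_0)h(t),\qquad t\in[-g_{\max},T].
\end{equation}
The solution lies in this set, and the claim follows.
\end{proof}

\begin{req}\label{comp}
We always have $\Lambda(T)^\beta\le(a_0+a_1)T^\beta$. With this larger value, the left side of (\ref{cond}) is attained by a scalar system with $g\equiv0$. So (\ref{cond}) is implied by every criterion that is valid for all delays $0\le g\le g_{\max}$ and uses the coefficients only through $a_0,a_1,a_2$. This includes the criterion of \cite{BM}.
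\end{req}

Let $G$ solve $\CD G=a_0G+a_1G\circ\varphi$ with initial function $1$. Let $\varepsilon_2^*$ be the least $\varepsilon_2$ for which all systems (\ref{sys}) with the given $g,a_0,a_1,a_2$ are robustly FTS.

\begin{theo}\label{growth}
Assume G1, and fix $a_0,a_2,\rho\ge0$, $\varepsilon_1>0$ and $t\in(0,T]$. As $a_1\to\infty$,
$$\log\varepsilon_2^*\sim\log G(t)\sim\Lambda(t)\sim L\,a_1^{1/\alpha}.$$
\end{theo}
\begin{proof}
By G1, $g_-(s)\sim cs^m$ at $0$, and $g_-$ is positive and nondecreasing on $(0,T]$. Lemma \ref{lam} and the continuity of $L(\cdot)$ give $\Lambda(t)\sim La_1^{1/\alpha}$. The upper bounds for $G(t)$ and $\varepsilon_2^*$ follow from (\ref{inv}) and $\psi(s)\le e^s/\beta$. The scalar system with $A_i=a_i$, $f=0$, $d=\rho$ and $\nu=\varepsilon_1$ has the solution $(\varepsilon_1+r_0)G-r_0\ge\varepsilon_1G$. It remains to bound $G$ from below.

Fix $c'>c$ and $0<\vartheta<1$. Choose $\epsilon\in(0,1/2)$ so small that, with $S=\beta(1-\vartheta)/\epsilon$,
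$$\vartheta^2\le1-\epsilon,\qquad\vartheta^\beta+\frac{S^{-\beta}}{\Gamma(1-\beta)}\le1.$$
Put $g_+(s)=c's^m$, and choose $\delta\in(0,T]$ such that $g\le g_+$ and $g_+'\le\epsilon$ on $[0,\delta]$. On this interval let $\ell=\lambda\circ g_+$ and $w(s)=\exp(\vartheta^2\int_0^s\ell)$. Put $w=1$ at negative times.

For $s-g_+(s)\le u\le s$ we have $(1-\epsilon)g_+(s)\le g_+(u)\le g_+(s)$. Since $r\lambda(r)$ increases, $\ell(u)\le\ell(s)/(1-\epsilon)$. Thus $w(\varphi(s))\ge e^{-\ell(s)g_+(s)}w(s)$, and so
$$a_0w+a_1w\circ\varphi\ge\ell^\beta w.$$
Next, $(1/\ell)'\le\epsilon/\beta$. Hence $\ell(s-u)\le\ell(s)/\vartheta$ for $0\le u\le\min\{s,S/\ell(s)\}$, and therefore $w(s-u)\ge e^{-\vartheta\ell(s)u}w(s)$ for all $0\le u\le S/\ell(s)$. Using (\ref{march}), and $w\ge0$ for larger $u$, we get
$$\CD w\le\Big(\vartheta^\beta+\frac{S^{-\beta}}{\Gamma(1-\beta)}\Big)\ell^\beta w\le a_0w+a_1w\circ\varphi.$$
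So $w\le\mathcal Vw$, where $\mathcal V$ is the order-preserving operator of the equation for $G$. Iteration gives $w\le G$ on $[0,\delta]$. For $t>\delta$, the integral equation gives
$$G(t)\ge\frac{a_1T^{\beta-1}}{\Gamma(\beta)}\int_{\delta/2}^\delta G(\varphi(s))\,ds\ge\frac{a_1T^{\beta-1}\delta}{2\Gamma(\beta)}\,w(\delta/4).$$
In both cases Lemma \ref{lam} yields $\liminf a_1^{-1/\alpha}\log G(t)\ge\vartheta^2L(c')$. Let $\vartheta\to1$ and $c'\to c$.
\end{proof}

The same number $\alpha$ determines the stable eigenvalues.

\begin{theo}\label{sector}
Assume G2.
\begin{description}
\item[(a)] Suppose that every eigenvalue $\mu$ of $A$ is nonzero and satisfies
\begin{equation}\label{angle}
|\arg\mu|>\frac{\alpha\pi}2=\frac m{m-1}\cdot\frac{\beta\pi}2.
\end{equation}
Then, for any $A_0$, the FOS (\ref{high}) is FTS uniformly in the gain. More precisely, there are $T_0\in(0,T]$, $C$ and $N_0$ such that, for all $k\ge0$ and all $\nu$,
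$$\|x(t)\|\le\frac{C\|\nu(0)\|}{1+kt^\beta}\ \text{ on }[0,T_0],\qquad\|x(t)\|\le C(1+k)^{N_0}\|\nu\|\ \text{ on }[0,T].$$
\item[(b)] Suppose that $A_0=0$, and that the set $\Sigma$ of nonzero eigenvalues of $A$ with $|\arg\mu|<\alpha\pi/2$ is nonempty. Let $\mathbf X_k$ be the matrix solution of (\ref{high}) whose initial function is the identity matrix. Then, for every $t\in(0,T]$,
$$\limsup_{k\to\infty}\frac{\log\|\mathbf X_k(t)\|}{k^{1/\alpha}}=L\max_{\mu\in\Sigma}|\mu|^{1/\alpha}\cos\Big(\frac{\arg\mu}\alpha\Big)>0.$$
In particular, (\ref{high}) is not FTS uniformly in the gain.
\end{description}
\end{theo}

The idea of (a) is as follows. In the variable $y$ of Theorem \ref{fatou}, the delay is a unit shift, and the CFD is close to a multiple of $y^\alpha$ times a Weyl derivative. On Laplace transforms, the shift and the Weyl derivative act as positive multipliers. Only $y^\alpha$ contributes an angle, and on a right half-plane this angle is at most $\alpha\pi/2$.

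We first fix the notation. Put $p=m-1$ and $b=\beta/p$, so that $\alpha=\beta+b$. Take $\tau$ from Theorem \ref{fatou}, and let $H=\{\re y>R\}$ with $R\ge1$ large. For $y\in H$ and $u>1$ put
$$\Delta(y,u)=\tau(y)-\tau(uy),\qquad\omega(y)=(-\tau'(y))^{-\beta}.$$
Cauchy's estimates in the wider sector give $\tau^{(i)}=(1+o(1))\tau_0^{(i)}$ on $H$ for $i=0,1,2$. Here $o(1)\to0$ uniformly as $R\to\infty$. Hence, uniformly in $y$ and $u$,
\begin{equation}\label{Delta}
\begin{aligned}
\partial_u\Delta&=(1+o(1))\,p^{-1}\tau_0(y)u^{-1-1/p},&\quad\partial_u^2\Delta&=O(|\tau_0(y)|),\\
\Delta&=(1+o(1))\,\tau_0(y)(1-u^{-1/p}),&\omega&=(1+o(1))\,\omega_0y^\alpha,
\end{aligned}
\end{equation}
with a constant $\omega_0>0$. All powers are continued analytically from real $y$.

For $P>0$, let $\mathcal A_P$ be the set of holomorphic $Y:H\to\mathbb C^n$ for which $|y|^P\|Y(y)\|$ is bounded. Cauchy's estimate gives
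\begin{equation}\label{cauchy}
\|\partial_uY(uy)\|\le C_Y\frac{|y|^{1-P}u^{-1-P}}{\re y-R}.
\end{equation}
So the following functions are holomorphic on $H$:
\begin{align*}
\mathcal DY(y)&=\frac{-1}{\Gamma(1-\beta)}\int_1^\infty\Delta(y,u)^{-\beta}\,\partial_uY(uy)\,du,\\
\mathcal WY(y)&=\frac{-y^{-\beta}}{\Gamma(1-\beta)}\int_1^\infty(u-1)^{-\beta}\,\partial_uY(uy)\,du.
\end{align*}
The same formulas apply when a constant is added to $Y$. If $Y=x\circ\tau$ on $(R,\infty)$, then $x$ is absolutely continuous near $0$, and the substitution $s=\tau(uy)$ shows that $\mathcal DY=(\CD x)\circ\tau$ there.

Finally, let $j=0$ if $\alpha<1$ and $j=1$ if $1\le\alpha<2$, and put $\gamma=(\alpha+j)/2$. We use the norms
$$[V]_\sigma^2=\frac1{2\pi}\int_{\mathbb R}\|V(\sigma+i\eta)\|^2d\eta,$$
with inner products $\langle\cdot,\cdot\rangle_\sigma$. They satisfy
\begin{equation}\label{dil}
[y^sV(uy)]_\sigma=u^{-s-1/2}[y^sV(y)]_{u\sigma}.
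\end{equation}

\begin{lemma}\label{key}
Let $A$ be as in Theorem \ref{sector}(a), and fix $R$ large enough. There is a constant $C$ such that, for all $P\ge4$, $Y\in\mathcal A_P$, $k\ge0$ and $\sigma\ge2R$, the function $U=\mathcal WY$ satisfies
\begin{align}
\|\mathcal DY(y)-\omega(y)U(y)\|&\le C|y|^b\int_1^\infty(u-1)^{-\beta}\|Y(uy)\|\,du,\label{k1}\\
Y(y)&=\frac{y^\beta}{\Gamma(\beta)}\int_1^\infty(u-1)^{\beta-1}U(uy)\,du,\label{k2}\\
[y^\gamma U]_\sigma&\le C\big[y^{\gamma-\alpha}\big(\omega U-kAY(\cdot+1)\big)\big]_\sigma.\label{k3}
\end{align}
\end{lemma}
\begin{proof}
The kernel of $\mathcal D-\omega\mathcal W$ is, up to the factor $-1/\Gamma(1-\beta)$,
$$e(y,u)=\Delta(y,u)^{-\beta}-\big((u-1)\,\partial_u\Delta(y,1)\big)^{-\beta}.$$
For $1<u\le2$, by (\ref{Delta}), both $\Delta/(u-1)$ and $\partial_u\Delta$ equal $\partial_u\Delta(y,1)(1+O(u-1))$, and both have modulus comparable to $|\tau_0(y)|$. Hence
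$$|e|\le C|y|^b(u-1)^{1-\beta},\qquad|\partial_ue|\le C|y|^b(u-1)^{-\beta}.$$
For $u\ge2$, estimating the two terms separately gives $|e|\le C|y|^b$ and the same bound for $\partial_ue$. An integration by parts, with no boundary terms, proves (\ref{k1}).

By Laplace inversion, $Y(y)=\int_0^\infty e^{-sy}\xi(s)\,ds$ with $\xi\in C^1$. Taking the inversion integral along $\re y=R+1/s$ gives
$$\|\xi^{(i)}(s)\|\le C_Ys^{P-1-i}e^{Rs},\qquad i=0,1.$$
The formula for $\mathcal W$ sends $e^{-sy}$ to $s^\beta e^{-sy}$. By Fubini's theorem, $U$ is the Laplace transform of $\zeta=s^\beta\xi$. Then (\ref{k2}) follows from $\int_1^\infty(u-1)^{\beta-1}e^{-suy}du=\Gamma(\beta)(sy)^{-\beta}e^{-sy}$. Moreover, $yU$ is the transform of $\zeta'$, and $Y(\cdot+1)$ is the transform of $s^{-\beta}e^{-s}\zeta$.

We prove (\ref{k3}) first for a scalar $A=\mu$. All the norms are finite, by (\ref{cauchy}), $P\ge4$ and $\gamma<3/2$. Choose $\epsilon>0$ with
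$$\theta_1:=(\alpha-j)\frac\pi2+\epsilon<\frac\pi2,\qquad|\arg\mu|\ge\frac{\alpha\pi}2+2\epsilon,$$
and put
$$Q=\langle\omega U,y^jU\rangle_\sigma,\qquad B=\langle Y(\cdot+1),y^jU\rangle_\sigma.$$
We have $\omega\bar y^{\,j}=(1+o(1))\omega_0|y|^{2j}y^{\alpha-j}$. For large $R$ this lies in the convex sector $|\arg z|\le\theta_1$. Hence $Q$ lies in that sector, and $[y^\gamma U]_\sigma^2\le C|Q|$.

The weight $v(s)=s^{-\beta}e^{-(1+2\sigma)s}$ is positive and decreasing. By Plancherel's theorem, $B=\int_0^\infty v\,\zeta\,\overline{\zeta^{(j)}}\,ds$. If $j=0$, then $B\ge0$. If $j=1$, then
$$\re B=-\frac12\int_0^\infty v'|\zeta|^2ds\ge0,$$
the boundary terms being zero. In both cases $B$ lies in the closed sector $|\arg z|\le j\pi/2$. So either $k\mu B=0$ or
$$|\arg(k\mu B)|\ge|\arg\mu|-j\pi/2\ge\theta_1+\epsilon.$$
Consequently $|Q-k\mu B|\ge|Q|\sin\epsilon$. Put $Z=\omega U-k\mu Y(\cdot+1)$. Since $j-\gamma=\gamma-\alpha$,
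$$[y^\gamma U]_\sigma^2\le C|\langle Z,y^jU\rangle_\sigma|\le C[y^{\gamma-\alpha}Z]_\sigma[y^\gamma U]_\sigma.$$
This is (\ref{k3}) for scalars.

In general, use an orthonormal basis in which $A$ is upper triangular, with diagonal entries $\mu_i$. With $Z=\omega U-kAY(\cdot+1)$, the $i$th row of $A^{-1}Z$ gives
$$\omega U_i-k\mu_iY_i(\cdot+1)=\mu_i(A^{-1}Z)_i-\mu_i\sum_{l>i}(A^{-1})_{il}\,\omega U_l.$$
Since $|\omega|\le C|y|^\alpha$, the scalar estimate, applied for $i=n,n-1,\dots,1$, proves (\ref{k3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sector}]
(a) Near $0$ we have $0\le\varphi(t)\le t$, so there the solution depends only on $x_0=\nu(0)$. Assume $\|x_0\|=1$ and, for now, $k\ge1$. Constants denoted by $C$ are independent of $k$ and $x_0$.

\emph{Step 1: continuation to $H$.} In the variable $y$, the operator $I^\beta$ becomes
$$\mathcal JV(y)=\frac1{\Gamma(\beta)}\int_1^\infty\Delta^{\beta-1}\,\partial_u\Delta\;V(uy)\,du.$$
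Put $X_0=x_0$ and $X_{l+1}=\mathcal J\big(A_0X_l+kAX_l(\cdot+1)\big)$. These functions are holomorphic on $H$. Using (\ref{Delta}), $|y+1|\ge|y|$ and the substitution $v=u^{-1/p}$, which produces a Beta integral, we get by induction
\begin{equation}\label{series}
\|X_l(y)\|\le\frac{(Ck|y|^{-b})^l}{\Gamma(l\beta+1)}.
\end{equation}
So $X=\sum_lX_l$ converges on $H$, and $X-x_0\in\mathcal A_b$. For real $y$ this is the Picard series, so $X=x\circ\tau$ there. By the identity theorem,
\begin{equation}\label{eqX}
\mathcal DX=A_0X+kAX(\cdot+1)\quad\text{on }H.
\end{equation}

\emph{Step 2: a polynomial bound.} Let $N$ be an integer with $P:=Nb\ge4$, and let $Y=\sum_{l\ge N}X_l\in\mathcal A_P$. As in (\ref{eqX}),
$$\mathcal DY=A_0Y+kAY(\cdot+1)+F,\qquad F=A_0X_{N-1}+kAX_{N-1}(\cdot+1),$$
and $\|F\|\le C_Nk^N|y|^{b-P}$. Put $q=P+\beta-\gamma-\frac12$ and
$$M=\sup_{\sigma\ge2R}\sigma^q[y^{\gamma-\beta}Y]_\sigma.$$
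For each $k$ this is finite, because $Y\in\mathcal A_P$. With $U=\mathcal WY$ we have
$$\omega U-kAY(\cdot+1)=F+A_0Y-(\mathcal DY-\omega U).$$
Since $\gamma-\alpha+b=\gamma-\beta$ and $|y|\ge1$, the first two terms satisfy
$$[y^{\gamma-\alpha}F]_\sigma\le C_Nk^N\sigma^{-q},\qquad[y^{\gamma-\alpha}A_0Y]_\sigma\le\|A_0\|M\sigma^{-q}.$$
For the third, (\ref{k1}), (\ref{dil}) and Minkowski's inequality give
$$[y^{\gamma-\alpha}(\mathcal DY-\omega U)]_\sigma\le CM\sigma^{-q}\int_1^\infty(u-1)^{-\beta}u^{-P}du.$$
The last integral is bounded uniformly in $P\ge4$. So (\ref{k3}) yields
$$[y^\gamma U]_\sigma\le(C_*M+C_Nk^N)\,\sigma^{-q},$$
where $C_*$ is independent of both $k$ and $N$. Inserting this in (\ref{k2}) and using (\ref{dil}) again, we obtain
$$M\le\frac{C_*M+C_Nk^N}{\Gamma(\beta)}\int_1^\infty(u-1)^{\beta-1}u^{-P-\beta}du=\frac{\Gamma(P)}{\Gamma(P+\beta)}\,(C_*M+C_Nk^N).$$
Fix $N$ so large that $C_*\Gamma(P)/\Gamma(P+\beta)\le1/2$. Then $M\le Ck^N$.

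For $\sigma=\re y\ge4R$, the mean value inequality on the disc of radius $\sigma/2$ about $y$ gives $\|y^{\gamma-\beta}Y(y)\|\le Ck^N\sigma^{-q-1/2}$. If also $|\arg y|\le\pi/4$, this implies $\|Y(y)\|\le C(k|y|^{-b})^N$.

\emph{Step 3: lowering the degree.} Write $z=k|y|^{-b}$. Call a set $\{|y|\ge r,\ |\arg y|\le\delta\}\subset H$, with $\delta>0$, a truncated sector. Consider the statement
$$(S_l)\qquad\|X(y)\|\le C(1+z)^l\ \text{ on a truncated sector independent of }k.$$
Step 2 and (\ref{series}) give $(S_N)$. Suppose that $(S_l)$ holds for some $l\ge0$. By Cauchy's estimate, $\|yX'(y)\|\le C(1+z)^l$ on a smaller truncated sector. Use this for the part $1<u\le2$ of the integral defining $\mathcal DX(y)$. In the part $u\ge2$, integrate by parts and use
$$|\Delta^{-\beta}|\le C|y|^b,\qquad|\partial_u\Delta^{-\beta}|\le C|y|^bu^{-1-1/p},\qquad\|X(uy)\|\le C(1+z)^l.$$
We get $\|\mathcal DX(y)\|\le C|y|^b(1+z)^l$. Since $A$ is invertible, (\ref{eqX}) gives
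$$\|X(y+1)\|\le Cz^{-1}(1+z)^l.$$
Where $z\le1$, we have $\|X(y+1)\|\le C$ by (\ref{series}). The translate by $1$ of a truncated sector contains another truncated sector, and $|y+1|$ is comparable to $|y|$. So $(S_{l-1})$ holds.

After $N+1$ steps we reach $(S_{-1})$. For real $y$ and $t=\tau(y)$, the number $y^{-b}$ is comparable to $t^\beta$. This proves the first estimate of (a) for $k\ge1$. For $0\le k\le1$ it follows from (\ref{series}), which then holds with $k$ replaced by $1$.

For the second estimate, let $\delta=\min_{[T_0,T]}g>0$ and $x^*(t)=\sup_{s\le t}\|x(s)\|$. If $t\ge T_0$ and $t'=\min\{t+\delta,T\}$, then $\varphi\le t$ on $[0,t']$. Treating the delayed term as a forcing term gives $x^*(t')\le C(1+k)x^*(t)$. A fixed number of such steps reaches $T$.

(b) Let $\Phi(z)$ be the value at time $t$ of the solution of $\CD x=z\,x\circ\varphi$ with initial function $1$. The Picard series shows that $\Phi$ is entire, that its Taylor coefficients are nonnegative, and that $\mathbf X_k(t)=\Phi(kA)$. By Theorem \ref{growth} with $a_0=0$, it has order $1/\alpha$ and type $L$, and its indicator satisfies $\mathcal H(0)=L$. The indicator is even.

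Let $0<\theta<\alpha\pi/2$. Theorem \ref{PL} on $[-\theta,\theta]$ gives $L\le\mathcal H(\theta)/\cos(\theta/\alpha)$. On the other hand, part (a) for scalar $A$ and the continuity of $\mathcal H$ give $\mathcal H\le0$ on $[\alpha\pi/2,\pi]$. Theorem \ref{PL} on $[0,\alpha\pi/2]$ then gives $\mathcal H(\theta)\le L\cos(\theta/\alpha)$. Thus
$$\mathcal H(\theta)=L\cos(\theta/\alpha)\ \text{ for }|\theta|<\frac{\alpha\pi}2,\qquad\mathcal H(\theta)\le0\ \text{ for }\frac{\alpha\pi}2\le|\theta|\le\pi.$$
The lower bound in (b) follows from $\|\Phi(kA)\|\ge|\Phi(k\mu)|$. For the upper bound, write
$$\Phi(kA)=\frac1{2\pi i}\oint\Phi(kz)(z-A)^{-1}dz$$
over small circles around the eigenvalues. Apply the uniform estimate of Theorem \ref{PL}, let $k\to\infty$, and then shrink the circles.
\end{proof}

Part (a) needs both the absence of disturbances and more than $C^\infty$ regularity of the delay.

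\begin{prop}\label{limits}
Assume G2, and consider the scalar equation $\CD x=-k\,x\circ\varphi+d$.
\begin{description}
\item[(i)] For all $T_1\in(0,T]$ and $\rho>0$ there is a smooth $d$, with $|d|\le\rho$, for which the solutions with $\nu=0$ are not bounded on $[0,T_1]$ uniformly in $k$.
\item[(ii)] There is a $C^\infty$ function $\chi\ge0$, vanishing to infinite order at $0$, such that the equation with $d=0$ and delay $g+\chi$ is not FTS uniformly in the gain.
\end{description}
\end{prop}
\begin{proof}
Consider first any smooth delay on $[0,T_1]$ that vanishes at $0$ and has derivative at most $1/2$ in modulus. Then $\varphi$ is a diffeomorphism with $\varphi(t)\ge t/2$. Suppose that the solutions $x_k$ are uniformly bounded on $[0,T_1]$. Dividing the equation by $k$ shows that $x_k\circ\varphi\to0$ in distributions. Hence $x_k\to0$ weak-$*$ in $L^\infty(0,T_1/2)$. If also $d=0$ and $\nu=1$, the equation then gives $k\,x_k\circ\varphi\to t^{-\beta}/\Gamma(1-\beta)$ in distributions on $(0,T_1/2)$. So
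\begin{equation}\label{weak}
kx_k\to\frac{(\varphi^{-1})^{-\beta}}{\Gamma(1-\beta)}\quad\text{in distributions on }(0,T_1/4).
\end{equation}

Now take $T_0$ from Theorem \ref{sector}(a) for $A=-1$ and $A_0=0$. We may assume that $T_1\le T_0$ and that $g$ is analytic with $|g'|\le1/4$ on $[0,T_1]$. Let $J=(T_1/4,\varphi^{-1}(T_1/4))$, a nonempty subinterval of $(T_1/4,T_1/2)$.

For (i), take a nonzero smooth $d$ supported in $J$, with $0\le d\le\rho$. Then $x_k=I^\beta d$ on $J$ for every $k$, which excludes weak convergence to $0$.

For (ii), take a nonzero smooth $\chi_1\ge0$ supported in $J$, with $|\chi_1'|\le1/4$. The solutions with $\nu=1$ for $g$ and for $g+\chi_1$ agree on $[0,T_1/4]$, and those for $g$ are uniformly bounded on $[0,T_1]$. If those for $g+\chi_1$ were too, (\ref{weak}) would make the two functions $\varphi^{-1}$ agree on $(0,T_1/4)$, which forces $\chi_1=0$. So they are not.

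Repeat this with $T_i=4^{1-i}T_1$. We obtain functions $\chi_i$ supported in $(T_{i+1},T_i)$ and gains $k_i$ such that the solution for $g+\chi_i$ exceeds $i$ in modulus somewhere on $[0,T_i]$. For a fixed gain, the solution depends continuously on the delay in the supremum norm. We can therefore choose the $\chi_i$ successively so small that $\|\chi_i\|_{C^i}\le2^{-i}$ and all these strict inequalities persist for $\chi=\sum_i\chi_i$.
\end{proof}

\section{Illustrative examples}
Both examples use the delay of \cite{BM}, $g(t)=0.4\cos^2t\sin^2t=0.1\sin^22t$. For $T<\pi/2$ it satisfies G2 with $m=2$ and $c=0.4$. Thus $\alpha=2\beta$ and $L=\sqrt{5\pi\beta}$.

\begin{exe}
Take the first example of \cite{BM}, where $\beta=0.9$, $a_0=2.01$, $a_1=5.01$, $a_2=1.01$, $\varepsilon_1=\rho=0.1$ and $\varepsilon_2=50$. The horizon certified there is $0.385$. The best delay-independent bound of Remark \ref{comp} already exceeds $50$ at $T=0.7$.

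Let $T=0.8$. The nondecreasing function $g_-$ takes the values $0$, $0.025$, $0.05$, $0.075$ at $0$, $\pi/12$, $\pi/8$, $\pi/6$. Substitution in (\ref{root}) shows that the corresponding roots are below $8.72$, $7.6$, $6.8$, $6.25$. Hence
$$\Lambda(0.8)\le8.72\,\frac\pi{12}+(7.6+6.8)\frac\pi{24}+6.25\Big(0.8-\frac\pi6\Big)<5.9.$$
The left side of (\ref{cond}) is below $0.1144\,e^{5.9}/0.9<47$. So the FOS is robustly FTS w.r.t. $\{0.1,50,0.1,0.8\}$. As $a_1\to\infty$, the exponent of our bound is asymptotic to $\sqrt{4.5\pi}\,a_1^{5/9}$, against $Ta_1^{10/9}$ for the delay-independent one.
\end{exe}

\begin{exe}
Consider (\ref{high}) with $\beta=0.6$. Matignon's angle is $54^\circ$, and the angle in (\ref{angle}) is $108^\circ$. For $A=-\operatorname{diag}(0.5,1)$ and any $A_0$, the FOS is FTS uniformly in the gain. Now take
$$A_0=0,\qquad A=\begin{pmatrix}0&-1\\2&0\end{pmatrix},$$
with eigenvalues $\pm i\sqrt2$. Without delay this FOS is stable for every gain. With the delay, Theorem \ref{sector}(b) gives, for each $t\in(0,\pi/2)$,
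$$\limsup_{k\to\infty}k^{-5/6}\log\|\mathbf X_k(t)\|=\sqrt{3\pi}\;2^{5/12}\cos\frac{5\pi}{12}\simeq1.06.$$
If the order is varied, this FOS is FTS uniformly in the gain for $\beta<1/2$, and is not for $\beta>1/2$.
\end{exe}

\section{Conclusion}
A delay that behaves like $ct^m$, $m>1$, at the initial time and is positive afterwards gives a Caputo system the high-gain order $m\beta/(m-1)$. This order determines the leading exponent of the best robust FTS bound. For undisturbed linear systems with a delay analytic at $0$, it also determines the sharp angle for FTS uniformly in the gain. We have not determined the largest horizon $T_0$. Eigenvalues on the boundary rays or at $0$ are not covered by Theorem \ref{sector}(a), and the converse (b) is proved only for $A_0=0$.

\begin{thebibliography}{99}
\bibitem{ADVW} Avitabile, D., Desroches, M., Veltz, R. and Wechselberger, M., Local theory for spatio-temporal canards and delayed bifurcations, arXiv:1912.06205.
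\bibitem{BM} Ben Makhlouf, A., A novel finite time stability analysis of nonlinear fractional-order time delay systems: a fixed point approach, arXiv:2012.00007.
\bibitem{CG} Carleson, L. and Gamelin, T. W., \emph{Complex Dynamics}, Springer, 1993.
\bibitem{CHK} \v Cerm\'ak, J., Horn\'\i\v cek, J. and Kisela, T., Stability regions for fractional differential systems with a time delay, \emph{Commun. Nonlinear Sci. Numer. Simul.}, vol. 31, pp. 108--123, 2016.
\bibitem{DL} Du, F. and Lu, J.-G., New criterion for finite-time stability of fractional delay systems, \emph{Appl. Math. Lett.}, vol. 104, 106248, 2020.
\bibitem{Laz} Lazarevi\'c, M. P. and Spasi\'c, A. M., Finite-time stability analysis of fractional order time-delay systems: Gronwall's approach, \emph{Math. Comput. Modelling}, vol. 49, pp. 475--481, 2009.
\bibitem{Lev} Levin, B. Ya., \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.
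\bibitem{MN} Mallet-Paret, J. and Nussbaum, R. D., Analyticity and nonanalyticity of solutions of delay-differential equations, arXiv:1305.0579.
\bibitem{Mat} Matignon, D., Stability results for fractional differential equations with applications to control processing, \emph{Computational Engineering in Systems Applications}, vol. 2, pp. 963--968, 1996.
\bibitem{MRS} Montes-Rodr\'\i guez, A., Rodr\'\i guez-Mart\'\i nez, A. and Shkarin, S., Spectral theory of Volterra-composition operators, \emph{Math. Z.}, vol. 261, pp. 431--472, 2009.
\bibitem{Nai} Naifar, O., Nagy, A. M., Ben Makhlouf, A., Kharrat, M. and Hammami, M. A., Finite-time stability of linear fractional-order time-delay systems, \emph{Int. J. Robust Nonlinear Control}, vol. 29, pp. 180--187, 2019.
\bibitem{Nei} Neishtadt, A. I., On stability loss delay for dynamical bifurcations, I and II, \emph{Differential Equations}, vol. 23, 1987, and vol. 24, 1988.
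\bibitem{PT} Phat, V. N. and Thanh, N. T., New criteria for finite-time stability of nonlinear fractional-order delay systems: a Gronwall inequality approach, \emph{Appl. Math. Lett.}, vol. 83, pp. 169--175, 2018.
\bibitem{Pod} Podlubny, I., \emph{Fractional Differential Equations}, Academic Press, 1999.
\bibitem{TPN} Thanh, N. T., Phat, V. N. and Niamsup, P., New finite-time stability analysis of singular fractional differential equations with time-varying delay, \emph{Fract. Calc. Appl. Anal.}, vol. 23, pp. 504--519, 2020.
\end{thebibliography}

\end{document}
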